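\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\newtheorem{them}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{asmp}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathsf{N}}
\title{The Bias of Rank Additivity in\\Nonparametric Matrix Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Doubly decomposing tensor regression predicts a response by adding up the effects of the rank-one components of an input. The bias of this rank additivity assumption was left unevaluated. We evaluate it in the uniform norm for $I_1\times I_2$ matrices of rank at most $R$ and spectral norm at most one, where $I_1,I_2\ge3$ and $2\le R\le\min_kI_k$. Let $I=\max_kI_k$. Suppose that a function is $\beta$-H\"older in the spectral norm, $\beta\le1$, and that any two groups of singular components interact by at most $\delta\le1/2$. Then its bias is $O(\delta\log^2(I/(R\delta)))$. When $R\ge\delta^{-1/\beta}\log^3(eI)$, the worst-case bias has the exact order $\min\{1,\delta\log(I/(R\delta))\}$. The main tool is a stability theorem for nearly additive functions of $q$ positive matrices with bounded sum, whose loss is logarithmic in $q$ and free of the dimension. For orthogonally decomposable tensors of order at least three, the loss for bounded functions is instead linear in the rank.
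\end{abstract}

\section{Introduction}

In tensor regression, a scalar response depends on an array through
\begin{align}\label{eq:model}
Y_i=f^0(X_i)+\xi_i,\qquad i=1,\dots,n,
\end{align}
where the $\xi_i$ are independent $N(0,\sigma^2)$ variables. A linear model for $f^0$ can have a large bias. An unrestricted smooth model has a convergence rate governed by the dimension of the input space, which is very large.

Imaizumi and Hayashi \cite{IH} proposed a middle course, additive-multiplicative nonparametric regression (AMNR). It decomposes the input into rank-one components and adds up a nonlinear function of each. The underlying assumption is \emph{rank additivity}, $f(\sum_r\bar x_r)=\sum_rf(\bar x_r)$ for the components $\bar x_r$ of an input. Their analysis starts from
\begin{align}\label{eq:split}
\|f^0-\hat f_n\|\le\|f^0-f^*\|+\|f^*-\hat f_n\|,
\end{align}
where $f^*$ is a rank additive approximation of $f^0$. They study the second term and leave the first one open. The first term does not decrease with $n$, so it decides when the decomposition of the input is justified.

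In this paper, we evaluate that term in the uniform norm for matrices, the inputs used in the prediction experiments of \cite{IH}. Split the singular components of an input into two groups $X$ and $X'$, and let $\delta$ be the largest value of
\[
|f^0(X+X')-f^0(X)-f^0(X')|.
\]
The bias is at least $\delta/3$. A converse meets two obstacles. Separating $R$ components one by one accumulates an error of order $R\delta$. Moreover, the resulting sum depends on the choice of singular vectors when singular values coincide, so it is not a rank additive function.

Our results show that the loss is only logarithmic. Consider $I_1\times I_2$ inputs with $I_1,I_2\ge3$, spectral norm at most one and rank at most $R$, where $2\le R\le\min_kI_k$. Put $I=\max_kI_k$. For $f^0$ that is $\beta$-H\"older in the spectral norm with constant one, $0<\beta\le1$, and for $\delta\le1/2$:
\begin{itemize}
\item The bias is $O(\delta\log^2(I/(R\delta)))$, with a constant depending only on $\beta$. This bound is free of the dimension when $R\asymp I$.
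\item If $R\ge\delta^{-1/\beta}\log^3(eI)$, the worst-case bias is of exact order $\min\{1,\delta\log(I/(R\delta))\}$.
\item The upper bounds are attained in a linear space of splines, so least squares gives a risk bound for $f^0$ itself under any design.
\end{itemize}
We also show that the logarithmic behavior is special to matrices. For bounded functions of orthogonally decomposable tensors of order at least three, a loss of order $R$ is unavoidable.

\section{Rank Additive Matrix Regression}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\Id$ for an identity matrix. The letters $c,C$ denote positive absolute constants that may change from line to line. Except in Section~\ref{sec:higher}, we impose the following.

\begin{asmp}\label{asmp}
$I_1,I_2\ge3$ and $2\le R\le\min(I_1,I_2)$. We put $I=\max(I_1,I_2)$.
\end{asmp}

The input space is
\[
\mathcal X=\{X\in\R^{I_1\times I_2}:\operatorname{rank}X\le R,\ \|X\|\le1\}.
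\]
For a singular value decomposition (SVD) $X=\sum_r\lambda_ru_rv_r^T$ with $\lambda_r>0$, let $w_r\in\R^{I_1+I_2}$ be $u_r$ stacked on $v_r$. We write $X\perp X'$ if $X^TX'=0$ and $XX'^T=0$. This means that SVDs of $X$ and $X'$ together form an SVD of $X+X'$.

\begin{defi}[Interaction]
The interaction of a function $f$ is
\[
\Delta(f)=\sup|f(X+X')-f(X)-f(X')|,
\]
where the supremum is over $X\perp X'$ with $X+X'$ in the domain of $f$.
\end{defi}

The condition $\Delta(f)=0$ is the rank additivity of \cite[Definition 1]{IH}, required for every SVD. Let $\mathcal A$ be the space of bounded Borel functions on $\mathcal X$ with $\Delta(f)=0$. The \emph{bias} of $f$ is
\[
\operatorname{bias}(f)=\inf_{f^*\in\mathcal A}\|f-f^*\|_\infty .
\]
The triangle inequality gives $\Delta(f)\le3\operatorname{bias}(f)$.

\subsection{The Model}

Let $Q$ map $[0,1]$ to the symmetric matrices of size $I_1+I_2$, with $Q(0)=0$. Define
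\begin{align}\label{eq:fQ}
f_Q(X)=\sum_rw_r^TQ(\lambda_r)w_r .
\end{align}
For each $a>0$, the matrix
\[
A_a(X)=\sum_{r:\lambda_r=a}w_rw_r^T
\]
does not depend on the SVD. Hence $f_Q$ is well defined and rank additive.

Conversely, Theorem~\ref{thm:finite} below with $\delta=0$ shows that every member of $\mathcal A$ has the form \eqref{eq:fQ}. The model is therefore nonparametric in the singular values. The AMNR formula of \cite{IH} is linear in each $\lambda_r$. When it is bounded, Borel and independent of the choice of SVD, it is the case $Q(\lambda)=\lambda Q(1)$.

\section{Spline Estimator}

For an integer $q\ge1$, let $\mathcal A_q\subset\mathcal A$ consist of the functions $f_Q$ such that $Q$ is continuous and affine on each interval $[(j-1)/q,j/q]$. It is a linear space of dimension at most $4qI^2$. The estimator is computed as follows.
\begin{itemize}
\item \textbf{Step 1: Decomposition of the inputs.} Compute an SVD of each $X_i$.
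\item \textbf{Step 2: Construction of features.} For $j=1,\dots,q$, form $\sum_r(1-|q\lambda_r-j|)_+\,w_rw_r^T$.
\item \textbf{Step 3: Least squares.} Regress $Y_i$ on the entries of these matrices to obtain $\hat f_n\in\mathcal A_q$.
\end{itemize}
The estimator does not use $\Delta(f^0)$.

\section{Theoretical Analysis}

We first treat inputs whose singular values lie in a finite set, without any smoothness. We then pass to all of $\mathcal X$. The proofs are in the appendix.

\subsection{Finitely Many Singular Values}

For $q\ge1$, put
\[
\gamma_q=\min\Big\{\log(eI),\ 1+\frac{q\log^3(eI)}R\Big\}.
\]
If $R\ge q\log^3(eI)$, then $\gamma_q\le2$. Otherwise $I/\log^3(eI)\le qI/R$. So in all cases
\begin{align}\label{eq:gamma}
\gamma_q\le C\log(eqI/R).
\end{align}

\begin{them}\label{thm:finite}
Let $\mathcal S\subset(0,1]$ have $q$ elements, and let $\mathcal X_{\mathcal S}$ be the set of $X\in\mathcal X$ whose nonzero singular values lie in $\mathcal S$. Let $f$ be a bounded Borel function on $\mathcal X_{\mathcal S}$ with $\Delta(f)\le\delta$. Under Assumption~\ref{asmp}, there are symmetric matrices $Q_a$, $a\in\mathcal S$, such that
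\[
\sup_{X\in\mathcal X_{\mathcal S}}\Big|f(X)-\sum_rw_r^TQ_{\lambda_r}w_r\Big|\le C\,\delta\,\gamma_q\log\frac{eqI}R .
\]
\end{them}

The essential point is the dependence on $q$. Treating each singular value separately costs a factor $q$. For H\"older functions this would give only $\delta^{\beta/(1+\beta)}$, even when $R\asymp I$. The next theorem allows all singular values to be treated together.

\begin{them}\label{thm:cone}
Let $\mathcal C$ be the cone of $q$-tuples $A=(A_a)$ of positive semidefinite $d\times d$ matrices. Let $0<r\le d$ and $k_1,\dots,k_q\ge r$, and put
\[
\NN(A)=\max\Big\{\Big\|\sum_aA_a\Big\|,\ \max_a\frac{\tr A_a}{k_a}\Big\}.
\]
Suppose that $\Phi:\mathcal C\to\R$ is positively homogeneous and that
\[
|\Phi(A+B)-\Phi(A)-\Phi(B)|\le\delta\,\NN(A+B)\qquad(A,B\in\mathcal C).
\]
Then there is a linear functional $\ell$ with $|\Phi(A)-\ell(A)|\le C\delta\log(eqd/r)\,\NN(A)$ on $\mathcal C$.
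\end{them}

With $k_a=r=d$, we have $\NN(A)=\|\sum_aA_a\|$, and the loss is $C\log(eq)$ in every dimension. The proof redistributes tuples along the edges of an expander graph. For commuting matrices, one could route the total mass and divide it among the $q$ indices afterwards. Positive matrices cannot be divided in this way. We work instead with the dual problem, and show that the least common majorant of $q$ symmetric matrices is stable, with constants independent of $q$ and $d$.

\subsection{Arbitrary Singular Values}

For $0<\beta\le1$, let $\mathcal H^\beta$ be the set of functions on $\mathcal X$ with $|f(X)-f(X')|\le\|X-X'\|^\beta$. The worst-case bias is
\[
\omega(\delta)=\sup\{\operatorname{bias}(f):f\in\mathcal H^\beta,\ \Delta(f)\le\delta\}.
\]
The following is our main result. Constants with subscript $\beta$ depend only on $\beta$.

\begin{them}[Bias of rank additivity]\label{thm:main}
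Suppose Assumption~\ref{asmp} holds. For every $f\in\mathcal H^\beta$ and $q\ge1$,
\begin{align}\label{eq:spline}
\inf_{f^*\in\mathcal A_q}\|f-f^*\|_\infty\le q^{-\beta}+C\Delta(f)\,\gamma_q\log\frac{eqI}R .
\end{align}
For every $0<\delta\le1/2$,
\begin{align}\label{eq:all}
c\min\Big\{1,\ \delta\log\min\Big(I,\frac I{R\delta}\Big)\Big\}\le\omega(\delta)\le C_\beta\,\delta\log^2\frac I{R\delta}.
\end{align}
If in addition $R\ge\delta^{-1/\beta}\log^3(eI)$, then
\begin{align}\label{eq:sharp}
c\min\Big\{1,\ \delta\log\frac I{R\delta}\Big\}\le\omega(\delta)\le C_\beta\min\Big\{1,\ \delta\log\frac I{R\delta}\Big\}.
\end{align}
\end{them}

The two parts of the logarithm have different sources. The part $\log(I/R)$ arises because one input occupies only a fraction $R/I$ of the available directions. The part $\log(1/\delta)$ arises from the nonparametric dependence on the singular values.

We can now bound the whole error in \eqref{eq:split}. Let $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$.

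\begin{cor}\label{cor}
Suppose Assumption~\ref{asmp} holds, $f^0\in\mathcal H^\beta$, $\sigma>0$ and $n\ge\sigma^2I^2$. Take $q=\lceil(n/(\sigma^2I^2))^{1/(2\beta+1)}\rceil$. For any fixed $X_1,\dots,X_n\in\mathcal X$,
\[
E\|\hat f_n-f^0\|_n^2\le C\Big(\frac{\sigma^2I^2}n\Big)^{2\beta/(2\beta+1)}+C\Delta(f^0)^2\gamma_q^2\log^2\frac{eqI}R .
\]
\end{cor}

\subsection{Higher Orders}\label{sec:higher}

Let $K\ge3$ and $R\le\min_kI_k$. Consider the tensors $X=\sum_rx_r^{(1)}\otimes\dots\otimes x_r^{(K)}$ with at most $R$ terms, where the vectors $x_r^{(k)}\in\R^{I_k}$ are orthonormal for each $k$. The terms are unique \cite{Kruskal}. Define $\Delta(f)$ by splitting the terms into two groups. This is the analogue of Theorem~\ref{thm:finite} with $\mathcal S=\{1\}$.

\begin{them}\label{thm:higher}
On this set, every bounded $f$ is within $R\,\Delta(f)$ of a rank additive function. If $R\ge8$, there is a bounded Borel $f$ with $\Delta(f)\le1$ whose uniform distance from every rank additive function is at least $\lfloor R/4\rfloor-1$.
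\end{them}

\section{Related Work}

\subsection{Nonparametric Tensor Regression}
Linear tensor regression with low-rank coefficients is studied in \cite{ZLZ}. Nonlinear models include sums of products of local functions \cite{IH,Kanagawa} and models built from functions of single entries \cite{Hao,ZWH}. These works give estimation rates within a structured class. Our question is how far a function with small interactions can be from the rank additive class. We know of no earlier bound on this distance.

\subsection{Exact and Approximate Additivity}
Gleason \cite{Gleason} proved that, in dimension at least three, a nonnegative function of unit vectors with a constant sum over orthonormal bases is a quadratic form. Bunce and Wright \cite{BW} treat bounded additive functions of projections in von Neumann algebras. Both results concern exact additivity. We use Gleason's theorem only in dimensions $3$ to $7$.

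Kalton and Roberts \cite{KR} proved that a set function that is additive up to $\delta$ is within $C\delta$ of an additive one. The constant was improved in \cite{FFT,HK}. Their theorem corresponds to diagonal inputs with a single nonzero singular value, and the use of expanders for such problems is their idea. Kania \cite{Kania} applies it to each Boolean block of an orthomodular lattice, which gives one approximation per block. Theorem~\ref{thm:finite} gives one approximation for all singular bases and all $q$ values together. Cuesta and Wolf \cite{CW} found a logarithmic dependence on the dimension in the stability of Wigner's theorem.

\subsection{Other Studies}
The dual norm in Appendix~\ref{app:cone} is a variant of the noncommutative maximal norm \cite{Junge}. Deriving an expander inequality from a uniformly continuous map into Hilbert space follows Ozawa \cite{Ozawa}; see \cite{Ricard} for the noncommutative Mazur map. Our map is built from the matrix geometric mean \cite{Ando}. The Gaussian averaging is in the spirit of Maurey's extension theorem \cite{Maurey}. The lower bounds for matrices adapt the entropy functional of Ribe \cite{Ribe} and Kalton \cite{Kalton}.

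\section{Conclusion and Discussion}

For H\"older functions of matrices, the bias of rank additivity is determined by the interaction between two groups of components, up to the logarithmic factors in Theorem~\ref{thm:main}.

The results have several limitations. When $R<\delta^{-1/\beta}\log^3(eI)$, the two bounds in \eqref{eq:all} need not match. The constants are not explicit, because Lemma~\ref{lem:gleason} uses compactness. The interaction and the bias are measured uniformly, so the bias under a particular design can be smaller. Finally, Theorem~\ref{thm:higher} covers only orthogonal decompositions with unit weights. General CP decompositions remain open.

\appendix

\section{Proof of Theorem~\ref{thm:cone}}\label{app:cone}

We begin with a standard criterion.

\begin{lem}\label{lem:HB}
Let $F$ be a real function on a set, and let $A$ map that set to a finite-dimensional real space. There is a linear $\ell$ with $\sup|F-\ell\circ A|\le\epsilon$ if and only if $|\sum_ic_iF(t_i)|\le\epsilon\sum_i|c_i|$ for every finite relation $\sum_ic_iA(t_i)=0$.
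\end{lem}
\begin{proof}
Necessity is clear. For sufficiency, put $p(v)=\inf\{\sum_i(c_iF(t_i)+\epsilon|c_i|):\sum_ic_iA(t_i)=v\}$. The hypothesis makes $p$ finite and sublinear on the span of the range of $A$. Any linear $\ell\le p$ works.
\end{proof}

The next lemma is the stability of least majorants.

\begin{lem}\label{lem:major}
Let $\psi=(\psi_a)$ be a tuple of symmetric matrices and $s>0$. Put
\[
\mathcal D(\psi)=\{\rho:\rho\succeq s\Id,\ \pm\psi_a\preceq\rho\text{ for all }a\}.
\]
If $\rho$ minimizes the trace on $\mathcal D(\psi)$ and $\rho'\in\mathcal D(\psi)$, then $\|\rho^{1/2}-\rho'^{1/2}\|_F^2\le2\tr(\rho'-\rho)$.
\end{lem}
\begin{proof}
Put $D=\rho^{-1/2}\rho'\rho^{-1/2}$ and $M=\rho^{1/2}D^{1/2}\rho^{1/2}$. Let $\zeta$ be $\rho^{-1/2}\psi_a\rho^{-1/2}$ or $s\rho^{-1}$. Then $\|\zeta\|\le1$ and $\|D^{-1/2}\zeta D^{-1/2}\|\le1$. The three lines theorem, applied to $z\mapsto D^{-z/2}\zeta D^{-z/2}$, gives $\pm\zeta\preceq D^{1/2}$. Hence $M\in\mathcal D(\psi)$ and $\tr M\ge\tr\rho$.

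The matrix $O=D^{1/2}\rho^{1/2}\rho'^{-1/2}$ is orthogonal, and $M=\rho^{1/2}O\rho'^{1/2}$. Therefore
\[
\|\rho^{1/2}O-\rho'^{1/2}\|_F^2=\tr\rho+\tr\rho'-2\tr M\le\tr(\rho'-\rho).
\]
We conclude by the inequality $\|(BB^T)^{1/2}-(B'B'^T)^{1/2}\|_F\le\sqrt2\|B-B'\|_F$ of \cite{AY}.
\end{proof}

On tuples of symmetric matrices, define $\langle x,\psi\rangle=\sum_a\tr(x_a\psi_a)$ and the norm
\[
\|x\|_\circ=\min\{\NN(A+B):x=A-B,\ A,B\in\mathcal C\}.
\]
It equals $\NN$ on $\mathcal C$. By semidefinite programming duality, its dual norm is
\begin{align}\label{eq:dual}
\|\psi\|_\bullet=\min\Big\{\tr\pi+\sum_ak_as_a:\ \pi\succeq0,\ s_a\ge0,\ \pm\psi_a\preceq\pi+s_a\Id\Big\}.
\end{align}
If $\|x\|_\circ\le1$, then $\|x_a\|\le1$ for all $a$. Also, for matrices $G,H$ and contractions $z_a$,
\begin{align}\label{eq:CS}
\Big|\sum_a\tr(x_aGz_aH)\Big|\le\|G\|_F\|H\|_F .
\end{align}
To see this, write $x=A-B$ with $\sum_a(A_a+B_a)\preceq\Id$. Use $|\tr(A_aGz_aH)|\le\|A_a^{1/2}G\|_F\|HA_a^{1/2}\|_F$, the same bound for $B_a$, and the Cauchy--Schwarz inequality.

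For every perfect square $N$, there is an $8$-regular multigraph on $N$ vertices whose random walk operator $P$ has norm at most $\tau=5\sqrt2/8<1$ on functions of mean zero \cite[Theorem 8.2]{HLW}. The same bound then holds for functions with values in a Hilbert space. We write $E_i$ for the average over the vertices.

\begin{lem}\label{lem:key}
Suppose that $\|x_i\|_\circ\le1$ and $\|\psi_i\|_\bullet\le1$ at every vertex, and that $E_ix_i=0$. Suppose also that $\|\psi_i-\psi_j\|_\bullet\le\epsilon\le1$ on every edge. Then, for every integer $t\ge1$,
\[
E_i\langle x_i,\psi_i\rangle\le t\epsilon+C\sqrt\epsilon+6q(d/r)\tau^t .
\]
\end{lem}
\begin{proof}
By \eqref{eq:dual}, there are $\pi_i,\pi_{ij}\succeq0$ with $\tr\pi_i\le1$ and $\tr\pi_{ij}\le\epsilon$ such that, for all $a$,
\[
\pm\psi_{i,a}\preceq\pi_i+r^{-1}\Id,\qquad\pm(\psi_{i,a}-\psi_{j,a})\preceq\pi_{ij}+\epsilon r^{-1}\Id .
\]
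Take $s=2/r$, and let $\rho_i$ minimize the trace on $\mathcal D(\psi_i)$. Then $0\le\tr(\rho_i-s\Id)\le1$. For an edge $ij$, the matrix
\[
\rho'=(1-\epsilon)\rho_i+\epsilon(\pi_i+r^{-1}\Id)+(\pi_{ij}+\epsilon r^{-1}\Id)
\]
lies in $\mathcal D(\psi_i)\cap\mathcal D(\psi_j)$ and has $\tr\rho'\le\tr\rho_i+2\epsilon$. By symmetry $|\tr\rho_i-\tr\rho_j|\le2\epsilon$, so $\tr\rho'\le\tr\rho_j+4\epsilon$. Two applications of Lemma~\ref{lem:major} give
\[
\|\rho_i^{1/2}-\rho_j^{1/2}\|_F\le5\sqrt\epsilon .
\]
Write $\rho_i^{1/2}=\sqrt s\,\Id+H_i$ and $\bar H=E_iH_i$. Since $(\sqrt y-\sqrt s)^2\le y-s$ for $y\ge s$, we have $\|H_i\|_F\le1$. The spectral gap gives $E_i\|H_i-\bar H\|_F^2\le C\epsilon$.

Let $y=P^tx$. Then $\|y_i\|_\circ\le1$, and
\[
E_i\langle x_i,\psi_i\rangle=E_i\langle x_i,\psi_i-(P^t\psi)_i\rangle+E_i\langle y_i,\psi_i\rangle\le t\epsilon+E_i\langle y_i,\psi_i\rangle .
\]
We have $\psi_{i,a}=\rho_i^{1/2}z\rho_i^{1/2}$ with a contraction $z=z_{i,a}$. Split this as
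\[
\psi_{i,a}=\big[(H_i-\bar H)zH_i+\bar Hz(H_i-\bar H)\big]+\big[\bar Hz\bar H+\sqrt s(H_iz+zH_i)+sz\big].
\]
By \eqref{eq:CS}, the first bracket contributes at most $2E_i\|H_i-\bar H\|_F\le C\sqrt\epsilon$.

For a fixed matrix $G$, the function $i\mapsto x_{i,a}G$ has mean zero, so $E_i\|y_{i,a}G\|_F\le\tau^t\|G\|_F$. Use this with $G=\bar H$ and $G=\Id$. For each $a$, the second bracket then contributes at most $\tau^t(1+2\sqrt{sd}+sd)\le6(d/r)\tau^t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Define $F(x)=\Phi(A)-\Phi(B)$ for a pair attaining $\|x\|_\circ$. Choose the pairs so that $F(tx)=tF(x)$ for all real $t$. Then $|F-\Phi|\le\delta\NN$ on $\mathcal C$. If $x+x'+x''=0$, the three matrices tuples $A$ have the same sum as the three tuples $B$. It follows that
\begin{align}\label{eq:ql}
|F(x+x')-F(x)-F(x')|\le C\delta(\|x\|_\circ+\|x'\|_\circ).
\end{align}
Let $\kappa$ be the least constant such that $|\sum_iF(z_i)|\le\kappa\sum_i\|z_i\|_\circ$ for all finite families with sum zero. It is finite, as one sees by expanding in a basis and using \eqref{eq:ql}.

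Take $x_1,\dots,x_N$ in the unit ball with sum zero. By repeating the list, we may assume that $N$ is a square. Choose $t\asymp\log(eqd/r)$ and $\epsilon=c/t$ so that the bound in Lemma~\ref{lem:key} is at most $1/4$. Orient the edges of the graph. Over all representations
\[
x_i=z_i+\sum_{e\text{ leaving }i}y_e-\sum_{e\text{ entering }i}y_e,
\]
minimize $\sum_i\|z_i\|_\circ+\epsilon\sum_e\|y_e\|_\circ$. By duality, the minimum is the maximum of $\sum_i\langle x_i,\psi_i\rangle$ over the $\psi$ allowed in Lemma~\ref{lem:key}. So it is at most $N/4$.

Apply \eqref{eq:ql} to the at most nine terms at each vertex, and sum over the vertices. The terms $F(y_e)$ cancel, and $\sum_iz_i=0$. Hence
\[
\Big|\sum_iF(x_i)\Big|\le(\kappa/4+C\delta/\epsilon)N .
\]
Given any family $z_i$ with sum zero, cut each $Mz_i$ into $\lceil M\|z_i\|_\circ\rceil$ equal pieces, apply this bound, and let $M\to\infty$. We obtain $\kappa\le\kappa/4+C\delta/\epsilon$, so $\kappa\le C\delta\log(eqd/r)$. Lemma~\ref{lem:HB} on the unit ball finishes the proof.
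\end{proof}

We record a special case for later use.

\begin{lem}\label{lem:one}
Let $F$ be a function on $k\times k$ matrices with $F(tS)=tF(S)$ for real $t$, and suppose that $|F(S+S')-F(S)-F(S')|\le\delta(\|S\|+\|S'\|)$. Then $|F(S)-\ell(S)|\le C\delta\|S\|$ for some linear $\ell$.
\end{lem}
\begin{proof}
Apply Theorem~\ref{thm:cone} with $q=1$ and $k_1=r=d=2k$ to $\Phi(A)=F(A_{12})$, where $A_{12}$ is the upper right block. Evaluate at the two matrices with diagonal blocks $\|S\|\Id$ and $A_{12}=\pm S$, and subtract.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}

We may assume $\delta>0$, because the approximating functions form a closed space. We use the following conventions.
\begin{itemize}
\item $\gamma=\gamma_q$, $\epsilon_0=\delta\gamma\log(eqI/R)$ and $d=I_1+I_2$.
\item $x\approx y$ means $|x-y|\le C\delta$.
\item A \emph{frame} is a matrix with orthonormal columns. Frames $U,U'$ are orthogonal if $U^TU'=0$.
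\item Elements of $\mathcal S$ are called \emph{labels}. A diagonal matrix $\Lambda$ of labels assigns a label to each column.
\item A function is \emph{$\epsilon$-linear} if it is uniformly within $\epsilon$ of a linear functional of $A(X)=(A_a(X))_{a\in\mathcal S}$.
\end{itemize}
We must show that $f$ is $C\epsilon_0$-linear. It suffices to do so on matrices of rank at most $m$ for some $m\ge R/C$. Indeed, every input is a sum of boundedly many orthogonal matrices of that kind.

\subsection{Small Configurations}

\begin{lem}\label{lem:gleason}
Let $3\le p\le7$, and let $g$ be a bounded function on the unit sphere of $\R^p$. Suppose that $|g(u)+g(v)-g(u')-g(v')|\le\delta$ whenever $(u,v)$ and $(u',v')$ are orthonormal bases of the same plane. Then $g$ is within $C\delta$ of a quadratic form.
\end{lem}
\begin{proof}
If not, there are functions $g_j$ at distance one from the quadratic forms, with $\|g_j\|_\infty=1$ and $\delta_j\to0$. Take limits along a free ultrafilter.

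For any orthogonal matrices $O_j$, the pointwise limit of $g_j(O_j\,\cdot)$ satisfies the hypothesis with $\delta=0$. Any two orthonormal bases are connected by changes within planes, so the limit has a constant sum over bases. By Gleason's theorem, applied after adding a constant, it is a quadratic form. It is bounded by one, and therefore $2$-Lipschitz.

Since the $O_j$ are arbitrary, for each fixed small $\alpha$ we get
\[
\lim_j\sup_{\|u-v\|=\alpha}|g_j(u)-g_j(v)|\le2\alpha .
\]
Two points at distance at most $\alpha$ are both at distance exactly $\alpha$ from a third point. Using a finite $\alpha$-net and letting $\alpha\to0$, we see that $g_j$ converges uniformly to a quadratic form along the ultrafilter. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:torus}
Let $2k\le R$ and $3k\le\min(I_1,I_2)$. Let $U,U'$ be orthogonal $I_1\times k$ frames, and put $U_\theta=\cos\theta\,U+\sin\theta\,U'$. Define $V_\phi$ likewise from orthogonal $I_2\times k$ frames $V,V'$. For each $\Lambda$, there are $\pi$-periodic functions $p,p'$ and a $2\times2$ matrix $B$ such that
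\[
f(U_\theta\Lambda V_\phi^T)\approx p(\theta)+p'(\phi)+(\cos\theta,\sin\theta)B(\cos\phi,\sin\phi)^T .
\]
\end{lem}
\begin{proof}
Extend the two pairs to orthogonal triples $U^1,U^2,U^3$ and $V^1,V^2,V^3$. For a unit vector $y\in\R^3$, put $T(y)=(\sum_jy_jU^j)\Lambda(\sum_jy_jV^j)^T$. If $y,y'$ are orthonormal, then $T(y)\perp T(y')$, and $T(y)+T(y')$ depends only on their span. By Lemma~\ref{lem:gleason}, $s\mapsto f(U_s\Lambda V_s^T)$ is within $C\delta$ of the span of $1,\cos2s,\sin2s$.

Apply this to rotated and reflected pairs. It shows that $f(U_{s+t}\Lambda V_{s-t}^T)$ has the same property in $s$ for fixed $t$, and in $t$ for fixed $s$. Interpolate at $0,\pi/3,2\pi/3$ in each variable. The function is then within $C\delta$ of a combination of $e^{2i(js+lt)}$ with $j,l\in\{-1,0,1\}$. In the variables $\theta=s+t$ and $\phi=s-t$, the frequencies are $(0,0)$, $(\pm2,0)$, $(0,\pm2)$ and $(\pm1,\pm1)$.
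\end{proof}

\subsection{Odd Functions}

\begin{prop}\label{prop:odd}
Let $h$ satisfy the assumptions of Theorem~\ref{thm:finite} and $h(-X)=-h(X)$. Then $h$ is within $C\epsilon_0$ of a function $\sum_ru_r^TB_{\lambda_r}v_r$.
\end{prop}

It suffices to show that $h$ is $C\epsilon_0$-linear, since we can then take the odd part of the approximation. Write $h(U,V)=h(U\Lambda V^T)$. Taking odd parts in Lemma~\ref{lem:torus} gives
\begin{align}\label{eq:rot}
h(U_\theta,V)\approx\cos\theta\,h(U,V)+\sin\theta\,h(U',V),
\end{align}
and the same holds in the second variable.

Until the last step of the proof, assume $R\ge8$ and put $m=\lfloor R/8\rfloor$. We first extend $h$ from frames to arbitrary matrices.

\begin{lem}\label{lem:ext}
For each list of $k\le2m$ labels, there is a Borel function $b(Z,Z')$ on $\R^{I_1\times k}\times\R^{I_2\times k}$ with the following properties.
\begin{enumerate}
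\item[(a)] It equals $h$ on frames, it is homogeneous in each variable for real scalars, and $|b(Z,Z')|\le\|h\|_\infty\|Z\|\|Z'\|$.
\item[(b)] $|b(Z_1+Z_2,Z')-b(Z_1,Z')-b(Z_2,Z')|\le C\delta(\|Z_1\|+\|Z_2\|)\|Z'\|$, and likewise in $Z'$.
\item[(c)] For each set $T$ of columns, $|b(Z,Z')-b(Z_T,Z'_T)-b(Z_{T^c},Z'_{T^c})|\le C\delta\|Z\|\|Z'\|$. Here columns keep their labels.
\item[(d)] If $S$ commutes with $\Lambda$, then $|b(ZS,Z')-b(Z,Z'S^T)|\le C\delta\|S\|\|Z\|\|Z'\|$.
\end{enumerate}
\end{lem}
\begin{proof}
A \emph{completion} of a contraction $Z$ is a matrix $Y$ of the same size with $Z^TY=0$ and $Y^TY=\Id-Z^TZ$. Then $Z\pm Y$ are frames. The orthogonal group of the complement of the range of $Z$ acts transitively on the completions, which defines a uniform law on them. All the choices below are possible because $4k\le\min(I_1,I_2)$.

Let $g$ be an odd function of one frame that satisfies \eqref{eq:rot}. Put $\hat g(Z)=Eg(Z+Y)$ for a uniform completion $Y$. We claim that, for every completion $Y$,
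\begin{align}\label{eq:anyY}
\hat g(Z)\approx\tfrac12[g(Z+Y)+g(Z-Y)] .
\end{align}
Let $Y,Y'$ be completions with $Y^TY'=0$. Choose $\tilde Z$ with $\tilde Z^T\tilde Z=Z^TZ$ and with range orthogonal to those of $Z,Y,Y'$. For either sign, $(\pm Z+Y,\ \tilde Z+Y')$ and $(\pm Z+Y',\ \tilde Z+Y)$ are pairs of orthogonal frames with the same sum. By \eqref{eq:rot} with $\theta=\pi/4$,
\[
g(\pm Z+Y)+g(\tilde Z+Y')\approx g(\pm Z+Y')+g(\tilde Z+Y).
\]
Subtracting the two cases shows that the right side of \eqref{eq:anyY} is the same for $Y$ and $Y'$, up to $C\delta$. Any two completions are orthogonal to a common third one. Averaging over one of them proves the claim.

If the concatenation $[Z_1,Z_2]$ is a contraction, take a completion $[Y_1,Y_2]$ of it. Then \eqref{eq:rot} and \eqref{eq:anyY} give
\begin{align}\label{eq:rot2}
\hat g(\cos\theta\,Z_1+\sin\theta\,Z_2)\approx\cos\theta\,\hat g(Z_1)+\sin\theta\,\hat g(Z_2).
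\end{align}
Since $\hat g(0)=0$, this includes $\hat g(tZ)\approx t\hat g(Z)$ for $|t|\le1$.

For contractions, put $b_0(Z,Z')=Eh(Z+Y,Z'+Y')$ with independent uniform completions. In each variable, $b_0$ has the form $\hat g$. Define
\[
b(Z,Z')=\|Z\|\|Z'\|\,b_0(Z/\|Z\|,Z'/\|Z'\|),
\]
and $b=0$ if an argument vanishes. Then (a) holds, and $b\approx b_0$ on contractions. Scaling and \eqref{eq:rot2} give (b).

By \eqref{eq:anyY}, $b_0(Z,Z')\approx\frac14\sum_{\pm,\pm}h(Z\pm Y,Z'\pm Y')$ for any fixed completions. The columns $Y_T$ form a completion of $Z_T$. So (c) follows from $\Delta(h)\le\delta$.

For (d), let $F(S)=b(ZS,Z')-b(Z,Z'S^T)$ on the block diagonal algebra of matrices that commute with $\Lambda$. By construction, $F$ vanishes on the orthogonal matrices in this algebra. Apply Lemma~\ref{lem:one} to $F$ composed with the contractive projection onto the algebra. The resulting linear functional is at most $C\delta\|Z\|\|Z'\|$ in absolute value on those orthogonal matrices. Their convex hull is the unit ball of the algebra, which proves (d).
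\end{proof}

Next we average $b$ over Gaussian columns. A \emph{population} $\nu$ is a finite list of pairs $(a,\Sigma)$, where $a$ is a label and $\Sigma\succeq0$ is $d\times d$. Draw $m$ entries uniformly with replacement. For each one, draw an independent $N(0,\Sigma)$ column and give it the label $a$. Call the resulting $d\times m$ matrix $W$, and let $Z,Z'$ be its first $I_1$ and last $I_2$ rows. Define
\[
\Phi(\nu)=Eb(Z,Z'),\qquad|\nu|=\max\Big\{m\|\bar\Sigma\|,\ \max\tr\Sigma,\ \frac mq\max\|\Sigma\|\Big\},
\]
where $\bar\Sigma$ is the average covariance and the inner maxima are over the list.

\begin{lem}\label{lem:pop}
We have $E\|W\|^2\le C\gamma|\nu|$. The following hold up to $C\delta\gamma$ times the largest size $|\cdot|$ involved.
\begin{enumerate}
\item[(i)] $\Phi$ is unchanged when entries with $\Sigma=0$ are relabeled.
\item[(ii)] For two populations with the same list of labels, $\Phi$ is additive under entrywise addition of the covariances.
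\item[(iii)] For two populations of equal length, $\Phi$ of their concatenation is the average of their values.
\end{enumerate}
\end{lem}
\begin{proof}
Assume $|\nu|=1$. For i.i.d.\ symmetric $d\times d$ matrices $M_j$, iterating the Golden--Thompson inequality gives $E\tr\exp(\sum_{j\le m}M_j)\le d\|Ee^{M_1}\|^m$ \cite{AW}.

If $w\sim N(0,\Sigma)$ and $\tr\Sigma\le1$, then
\begin{align*}
Ee^{ww^T/4}&\preceq\Id+\tfrac14E[e^{\|w\|^2/4}ww^T]\\
&=\Id+\tfrac14\det(\Id-\Sigma/2)^{-1/2}\,\Sigma(\Id-\Sigma/2)^{-1}\preceq\Id+\Sigma .
\end{align*}
Hence $E\tr\exp(WW^T/4)\le ed$, and so $E\|W\|^2\le4\log(ed)$.

For the other bound, let $\Sigma_1,\dots,\Sigma_m$ be the sampled covariances and $t=m/q$. Since $e^{t\Sigma_j}\preceq\Id+2t\Sigma_j$, the same argument gives $E\|\sum_j\Sigma_j\|\le2+(q/m)\log d$.

We now use \cite[Corollary 2.2 and Lemma 2.5]{BBvH}. For a centered Gaussian matrix $G$ with both dimensions at most $d$, they give
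\[
E\|G\|\le C\big(\|EGG^T\|^{1/2}+\|EG^TG\|^{1/2}+v\log^{3/2}(ed)\big),
\]
where $v^2$ is the spectral norm of the covariance matrix of the entries. The variance of $\|G\|$ is at most $v^2$. Conditionally on the sampled entries, $W$ is such a matrix, with
\[
EWW^T=\sum_j\Sigma_j,\qquad\|EW^TW\|\le1,\qquad v^2\le q/m .
\]
Thus $E\|W\|^2\le C(1+(q/m)\log^3(ed))$. The two bounds together give $C\gamma$.

Statement (i) follows from Lemma~\ref{lem:ext}(c). For (ii), the sample for the sum is $W_1+W_2$, where $W_1,W_2$ are conditionally independent centered Gaussian matrices. Expand by Lemma~\ref{lem:ext}(b). The two cross terms have mean zero by symmetry.

For (iii), take independent samples from the two populations and exchange their columns on a uniformly random subset. Each resulting matrix is a sample from the concatenation. Apply Lemma~\ref{lem:ext}(c) to all four matrices.
\end{proof}

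\begin{proof}[Proof of Proposition~\ref{prop:odd}]
\emph{Step 1: one input.} Let $X=U\Lambda V^T$ have rank at most $m$, and let $n_a$ be the multiplicity of the label $a$. Put $s_a=\lceil qn_a/m\rceil$, so that $s_a\le q$ and $\sum_as_a\le2q$. Let $\nu_X$ be a population of length $8q$. For each $a$ with $n_a>0$, it has $s_a$ entries equal to
\[
\Big(a,\ \frac{8q}{ms_a}A_a(X)\Big).
\]
Its other entries have zero covariance. Then $|\nu_X|\le16$.

The sample from $\nu_X$ has the form $Z=UG$, $Z'=VG$. Here $G_{rj}=0$ unless row $r$ and column $j$ have the same label. Also $EGG^T=\Id$ and $E\|G\|^2\le C\gamma$. Apply Lemma~\ref{lem:ext}(d) to $[U,0]$ and $[0,VG]$ with $S=\left(\begin{smallmatrix}0&G\\0&0\end{smallmatrix}\right)$, and remove the zero columns by (c). This gives
\[
|b(UG,VG)-b(U,VGG^T)|\le C\delta\|G\|^2 .
\]
By Lemma~\ref{lem:one}, $S\mapsto b(U,VS)$ is within $C\delta\|S\|$ of a linear functional. Taking expectations, we obtain
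\begin{align}\label{eq:step1}
|\Phi(\nu_X)-h(X)|\le C\delta\gamma .
\end{align}

\emph{Step 2: fixed label frequencies.} Fix numbers $\kappa_a\ge0$ with $\sum_a\kappa_a\le m$. Let $N$ be the least power of two with $N\ge2q^2$. Let $J_a$ be the least power of two with $J_a\ge N(q\kappa_a/m+3)$. Then $\sum_aJ_a\le8qN$. Put $k_a=mJ_a/(8qN)$, so that $k_a\ge m/(3q)$.

For $A\in\mathcal C$, let $\nu^A$ be the population of length $8qN$ with $J_a$ entries $(a,A_a/k_a)$ for each $a$. Its other entries have zero covariance and a fixed label. Then $|\nu^A|\le3\NN(A)$. The map $A\mapsto\Phi(\nu^A)$ is positively homogeneous. By Lemma~\ref{lem:pop}(ii), it satisfies the hypothesis of Theorem~\ref{thm:cone} with $C\delta\gamma$ in place of $\delta$ and $r=m/(3q)$. So there is a linear $\ell$, depending only on $(\kappa_a)$, with
\begin{align}\label{eq:step2}
|\Phi(\nu^A)-\ell(A)|\le C\epsilon_0\NN(A).
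\end{align}

\emph{Step 3: equalizing the frequencies.} Consider a finite list of inputs of rank at most $m$ in which the average of $n_a$ is at most $\kappa_a+m/q$ for every $a$. By repeating the list, assume that its length is a multiple of $N$.

We use the Steinitz lemma \cite{GS}: vectors in the unit ball of a $q$-dimensional normed space with sum zero can be ordered so that all partial sums have norm at most $q$. Apply it to the centered vectors $(s_a)_a$ in the maximum norm, and cut the ordered list into groups of $N$ inputs. In every group, the sum of $s_a$ is at most
\[
N(q\kappa_a/m+2)+2q^2\le J_a .
\]

Fix a group, and let $\bar A$ be its average of $A(X)$. Concatenate its populations $\nu_X$ in $\log_2N$ rounds of Lemma~\ref{lem:pop}(iii). Then relabel zero entries, so that each label $a$ has a block of exactly $J_a$ entries that contains all its nonzero entries.

Index each block by binary strings. In round $l$, replace every covariance by its average with the covariance whose index differs in bit $l$. Blocks with fewer than $l$ bits are left unchanged. Permuting a list does not change $\Phi$. So by Lemma~\ref{lem:pop}(ii) and homogeneity, each round changes $\Phi$ by at most $C\delta\gamma$. After at most $\log_2(8qN)$ rounds we reach $\nu^{\bar A}$.

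All these populations have size at most $16$, and so $\NN(\bar A)\le16$. With \eqref{eq:step1} and \eqref{eq:step2}, the average of $h$ over the group is within $C\epsilon_0$ of $\ell(\bar A)$. Averaging over the groups gives the same statement for the whole list.

\emph{Step 4: conclusion for $R\ge8$.} Let $X,X'$ be finitely supported random inputs of rank at most $m$ with $EA(X)=EA(X')$. They have the same mean multiplicities $\kappa_a=\frac12\tr EA_a(X)$. Approximating their laws by rational ones in Step 3 gives $|Eh(X)-Eh(X')|\le C\epsilon_0$.

Any relation $\sum_ic_iA(X_i)=0$ with $\sum_i|c_i|=1$ gives such a pair: separate the signs, and put the missing mass on the zero matrix. By Lemma~\ref{lem:HB}, $h$ is $C\epsilon_0$-linear on rank at most $m$, as required.

\emph{Step 5: the case $R<8$.} It suffices to treat rank-one inputs and one label $a$ at a time. Extend $(u,v)\mapsto h(auv^T)$ from unit vectors to a function $b(z,z')$ that is homogeneous in each variable. By \eqref{eq:rot} with $k=1$, it satisfies Lemma~\ref{lem:ext}(b). Put $\Phi(A)=Eb(z,z')$ with $(z,z')\sim N(0,A)$. As in Lemma~\ref{lem:pop}(ii), $\Phi$ is additive up to $C\delta\tr(A+B)$. Also $\Phi(ww^T)=h(auv^T)$. Theorem~\ref{thm:cone} with $q=k_1=r=1$ gives the error $C\delta\log(ed)\le C\epsilon_0$.
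\end{proof}

\subsection{Positive Semidefinite Inputs}

\begin{prop}\label{prop:psd}
Let $p\in\{I_1,I_2\}$. Let $\mu$ be a bounded Borel function on the positive semidefinite $p\times p$ matrices of rank at most $R$ with nonzero eigenvalues in $\mathcal S$. If $\Delta(\mu)\le\delta$, then $\mu(\sum_r\lambda_ru_ru_r^T)$ is within $C\epsilon_0$ of a function $\sum_ru_r^TQ_{\lambda_r}u_r$.
\end{prop}
\begin{proof}
For $p\le7$, apply Lemma~\ref{lem:gleason} to $u\mapsto\mu(auu^T)$ for each label $a$. Now let $p\ge8$, and put $m=\max(1,\lfloor R/8\rfloor)$. Write $\mu(U)=\mu(U\Lambda U^T)$. For orthogonal frames $U,Y$ with the same list of at most $m$ labels,
\begin{align}\label{eq:par}
\mu\big((U+Y)/\sqrt2\big)+\mu\big((U-Y)/\sqrt2\big)\approx\mu(U)+\mu(Y).
\end{align}
Indeed, both sides approximate the value of $\mu$ at $U\Lambda U^T+Y\Lambda Y^T$.

\emph{Step 1: involutions.} Let $O$ be a symmetric orthogonal matrix with $|\tr O|\le2$. Its eigenspaces $\mathcal E_\pm$ have dimension at least $3p/8\ge3m$. For frames $U$ in $\mathcal E_+$ and $V$ in $\mathcal E_-$, put
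\[
h(U,V)=\mu\big((U+V)/\sqrt2\big)-\mu\big((U-V)/\sqrt2\big).
\]
This is an odd function of $U\Lambda V^T$ with interaction at most $2\delta$. Apply Proposition~\ref{prop:odd} with the rank bound $\min(R,\dim\mathcal E_+,\dim\mathcal E_-)\ge3R/8$. It shows that $h$ is within $C\epsilon_0$ of some $\sum_ru_r^TB_{\lambda_r}v_r$.

Now let $U$ be any frame with at most $m$ columns. Let $U_\pm$ be its components in $\mathcal E_\pm$, and choose completions $Y_\pm$ of $U_\pm$ inside $\mathcal E_\pm$. With independent random signs $\eta_\pm$, put $Y=\eta_+Y_++\eta_-Y_-$. This is a frame orthogonal to both $U$ and $OU$. The frames $-Y$ and $OY$ have the same law as $Y$. By \eqref{eq:par},
\begin{align*}
Eh(U_++\eta_+Y_+,\ U_-+\eta_-Y_-)&=E\mu\big((U+Y)/\sqrt2\big)-E\mu\big((OU+OY)/\sqrt2\big)\\
&\approx\tfrac12[\mu(U)-\mu(OU)] .
\end{align*}
The left side is within $C\epsilon_0$ of $\sum_ru_{+,r}^TB_{\lambda_r}u_{-,r}$. So $U\mapsto\mu(U)-\mu(OU)$ is $C\epsilon_0$-linear on rank at most $m$.

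\emph{Step 2: all rotations.} Every orthogonal matrix is a product of two matrices of the kind used in Step 1. To see this, use its normal form and write each plane rotation as a product of two reflections. On each of the eigenspaces for $+1$ and $-1$, give the first factor signs that are as balanced as possible.

Hence $\mu(U)-\mu(OU)$ is $C\epsilon_0$-linear for every orthogonal $O$. The criterion in Lemma~\ref{lem:HB} is preserved by averaging. So $\mu-\bar\mu$ is $C\epsilon_0$-linear on rank at most $m$, where $\bar\mu(U)=E\mu(OU)$ for Haar distributed $O$.

\emph{Step 3: the invariant part.} The function $\bar\mu$ depends only on the multiset of labels, and it is additive up to $\delta$ under unions of size at most $R$. Fix such a multiset $\mathbf a$. By the Kalton--Roberts theorem \cite{KR}, there are weights $c_r(\mathbf a)$ with
\[
\bar\mu(\mathbf a_T)\approx\sum_{r\in T}c_r(\mathbf a)\qquad\text{for every subset $T$ of positions}.
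\]
After averaging over permutations, equal labels have equal weights. The display also implies $\sum_{r\in T}|c_r(\mathbf a)-c_r(\mathbf a_T)|\le C\delta$.

Therefore $h'(U\Lambda V^T)=\sum_rc_r(\mathbf a)\,u_r^Tv_r$ is a well-defined, bounded, odd Borel function on $p\times p$ inputs, and $\Delta(h')\le C\delta$. Moreover $h'(U\Lambda U^T)\approx\bar\mu(U)$. By Proposition~\ref{prop:odd}, $\bar\mu$ is $C\epsilon_0$-linear. With Step 2, this completes the proof.
\end{proof}

\subsection{Completion of the Proof}

The odd part of $f$ is covered by Proposition~\ref{prop:odd}. Let $g$ be the even part, and let $k\le\max(1,\lfloor R/3\rfloor)$. Taking even parts in Lemma~\ref{lem:torus} gives
\[
g(U\Lambda V^T)-g(U'\Lambda V^T)-g(U\Lambda V'^T)+g(U'\Lambda V'^T)\approx0
\]
for orthogonal pairs $U,U'$ and $V,V'$ with $k$ columns. The same holds for arbitrary pairs, by passing through a third frame orthogonal to both. Splitting $X$ into at most five orthogonal parts, we obtain
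\[
g(X)\approx g(XO_2)+[g(O_1X)-g(O_1XO_2)]
\]
for all $X\in\mathcal X_{\mathcal S}$ and all orthogonal $O_1,O_2$.

Average over independent Haar matrices $O_1,O_2$. The first term becomes a function of $(XX^T)^{1/2}$, and the bracket becomes a function of $(X^TX)^{1/2}$. Both are bounded and Borel, with interaction at most $2\delta$. Proposition~\ref{prop:psd} applies to each of them. The three approximations supply the blocks of $Q_a$. \qed

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\paragraph{Upper bounds.}
Apply Theorem~\ref{thm:finite} with $\mathcal S=\{1/q,2/q,\dots,1\}$, and put $Q_0=0$. For $t\in[0,1)$, let $X_t$ be obtained from $X$ by replacing each $\lambda_r$ by $\lfloor q\lambda_r+t\rfloor/q$. Then $X_t\in\mathcal X_{\mathcal S}$ and $|f(X)-f(X_t)|\le q^{-\beta}$.

Average over $t$ the approximation of $f(X_t)$ given by Theorem~\ref{thm:finite}. The result is $f_Q(X)$, where $Q$ is the piecewise affine interpolation of the matrices $Q_{j/q}$. This proves \eqref{eq:spline}.

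Take $q=\lceil\delta^{-1/\beta}\rceil$. Then \eqref{eq:gamma} gives the upper bound in \eqref{eq:all}. If $R\ge\delta^{-1/\beta}\log^3(eI)$, then $\gamma_q\le3$. Also $\|f\|_\infty\le1+|f(0)|\le1+\delta$, so $\omega(\delta)\le3/2$. These facts give the upper bound in \eqref{eq:sharp}.

Least squares on a linear space satisfies
\[
E\|\hat f_n-f^0\|_n^2\le\inf_{f\in\mathcal A_q}\|f-f^0\|_n^2+\frac{\sigma^2\dim\mathcal A_q}n .
\]
Corollary~\ref{cor} follows from this and \eqref{eq:spline}.

\paragraph{Lower bounds.}
For $M\ge2$ and a nonnegative vector $p\in\R^M$ with sum at most one, put
\[
H(p)=-\sum_jp_j\log(p_j+1/M).
\]
This function is $\log(eM)$-Lipschitz in the $\ell_1$ norm. If $p+p'$ has sum at most one, then
\[
0\le H(p)+H(p')-H(p+p')\le\sum_j\Big(p_j\log\frac{p_j+p_j'}{p_j}+p_j'\log\frac{p_j+p_j'}{p_j'}\Big)\le\log2 .
\]
So $\Delta(H\circ p)\le\log2$ for any rank additive map $X\mapsto p(X)$ into such vectors. We give two such maps. Note that a function on $\mathcal X$ with Lipschitz constant at most $1/2$ belongs to $\mathcal H^\beta$.

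\emph{Directions.} Assume $I_1=I$ and $M=\lfloor I/R\rfloor\ge2$. Let $\Pi_1,\dots,\Pi_M$ project onto consecutive blocks of $R$ coordinates, and put $p_j(X)=\|\Pi_jX\|_F^2/R$. This map is rank additive. By the Cauchy--Schwarz inequality, $\|p(X)-p(X')\|_1\le3\|X-X'\|$. Hence
\[
f=c\min\{\delta,1/\log(eM)\}\,H\circ p
\]
lies in $\mathcal H^\beta$ and has $\Delta(f)\le\delta$.

Fix an $I_2\times R$ frame $V$, and let $X=(y\otimes\Id_R)V^T$, padded with zero rows. Take $y\in\R^M$ to be either a uniformly random signed coordinate vector, or a vector of independent signs divided by $\sqrt M$. In both cases $Ey=0$ and $Eyy^T=\Id/M$. By \eqref{eq:fQ}, every $f^*\in\mathcal A$ has the same mean under the two laws. The values of $H\circ p$ are $-\log(1+1/M)$ and $\log(M/2)$, which differ by $\log((M+1)/2)$. Thus
\[
\omega(\delta)\ge c\min\{1,\delta\log\lfloor I/R\rfloor\}.
\]

\emph{Singular values.} Let $M=\min(R,\lceil\delta^{-1/2}\rceil)\ge2$, and put
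\[
p_j(X)=\frac1R\sum_r(1-|M\lambda_r-j|)_+,\qquad j=1,\dots,M .
\]
This map is rank additive. Weyl's inequality gives $\|p(X)-p(X')\|_1\le2M\|X-X'\|$. Since $\delta M\log(eM)\le C$, the function $f=c\delta\,H\circ p$ lies in $\mathcal H^\beta$ and has $\Delta(f)\le\delta$.Let $l$ be uniform on $\{1,\dots,M\}$, and consider two diagonal matrices of rank $R$. In the first, all $R$ entries equal $l/M$. In the second, entry $r$ equals $(1+((l+r)\bmod M))/M$. Each entry has the same law in both, so every rank additive function has the same mean under both.

For the first matrix, $H\circ p=-\log(1+1/M)$. For the second, $\max_jp_j\le\min(2/M,2/3)$, so $H\circ p\ge-\log(\min(2/M,2/3)+1/M)$. The difference is at least $c\log M$. Thus
\[
\omega(\delta)\ge c\,\delta\log\min(R,1/\delta).
\]

The larger of the two bounds gives the lower bound in \eqref{eq:all}. Under the condition for \eqref{eq:sharp} we have $R\ge1/\delta$, which gives the lower bound there. \qed

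\section{Proof of Theorem~\ref{thm:higher}}

For the upper bound, let $f^*(X)$ be the sum of $f$ over the terms of $X$, and separate the terms one at a time.

For the lower bound, put $M=\lfloor R/4\rfloor$ and $D=2(M-1)$. We construct unit vectors $v_{ij}\in\R^{2D+1}$, $1\le i,j\le M$, with two properties. Any $D+1$ or fewer of them are linearly independent. Two of them with distinct index pairs are orthogonal exactly when they share a row or a column.

We choose them in turn, as in \cite{LSS}. A new vector must be orthogonal to at most $D$ earlier ones, so it ranges over a subspace $\mathcal E$ of dimension at least $D+1$. This subspace is not contained in the span of any $D$ earlier vectors. By linear independence, no other earlier vector is orthogonal to all of $\mathcal E$. So a generic unit vector of $\mathcal E$ preserves both properties.

Since $2D+1\le R\le\min_kI_k$, we may put $x_{ij}=v_{ij}^{\otimes K}$. The terms of an input $X$ that belong to $\{x_{ij}\}$ have pairwise orthogonal factors. Hence they lie in one row or one column. Let $N(X)$ be their number, and define
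\[
f(X)=\begin{cases}N(X)-1&\text{if $N(X)\ge2$ and they lie in a row},\\1-N(X)&\text{if $N(X)\ge2$ and they lie in a column},\\0&\text{otherwise}.\end{cases}
\]
Then $f$ is bounded and Borel, and $\Delta(f)\le1$.

The average of $f$ over the $M$ row sums $\sum_jx_{ij}$ is $M-1$. Its average over the $M$ column sums is $1-M$. For a rank additive function, these two averages are equal. Its distance from $f$ is therefore at least $M-1$. \qed

\end{document}
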